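# Almost Sure Convergence of the Ordered One-dimensional Kohonen Algorithm to a Unique Equilibrium, beyond Log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

After self-organization, and with a suitably decreasing learning rate, the one-dimensional Kohonen algorithm is known to converge *a.s.* to a unique equilibrium when the stimuli are bounded and log-concave. We reach the same conclusion, for stimuli with a finite mean, in three other situations.

1. The stimuli are the image of a log-concave variable by an increasing map with log-concave derivative. This covers all log-concave, log-normal, gamma and beta laws, for any number of units and any non-increasing neighborhood function.
2. The density is merely continuous, the network is large, and the neighborhood is Gaussian-like with width proportional to the number of units.
3. The density is positive and $C^2$, with any number of modes and with regular or log-concave ends (Gaussian mixtures, for instance). The neighborhood has a single scale, and its radius is a small enough fraction of the number of units.

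For unbounded stimuli we assume that the two units adjacent to the winner are updated. In the third situation, $C^2$ cannot be replaced by $C^{1,\alpha}$ for any $\alpha<1$.

## 1 Introduction.

The convergence phase of Kohonen's algorithm was first analyzed rigorously for uniform stimuli [7], then for log-concave ones [6], [11], [16]. Benaïm, Fort and Pagès [5] proved *a.s.* convergence to a *unique* equilibrium for log-concave densities on $[0,1]$. Such densities are unimodal, whereas the algorithm is mostly used on clustered data. Here we extend their theorem to a larger class of laws for all networks. We then show that, for large networks and the usual neighborhoods, the number of modes plays no role.

We begin with the definitions. The units are $1,\dots,n$, with $n\ge2$. The neighborhood function $\sigma\ge0$ is even, non-increasing on $\mathbb N$, and $\sigma(0)=1$. We set $\sigma(n):=0$ and $p_s:=\sigma(s)-\sigma(s+1)$ for $0\le s<n$, so that $\sum_sp_s=1$.

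The real stimuli $\omega^t$ have a common law $\mu$ with a density $f$ and a finite mean. Let $I=(e_-,e_+)$ be the smallest open interval of full measure. **If $I$ is unbounded, we always assume $\sigma(1)>0$.**

Let $F$ be the set of vectors $x_1\le\dots\le x_n$ with entries in $\overline I$. For an ordered vector $x$, put
$$b_k=\tfrac12(x_k+x_{k+1})\quad(1\le k<n),\qquad b_k=-\infty\quad(k\le0),\qquad b_k=+\infty\quad(k\ge n).$$
The gaps are $d_k=x_{k+1}-x_k$ and the cells are $\mathcal C_k=(b_{k-1},b_k]$. From $X^0\in F$, with rates $\varepsilon_t\in(0,1)$, the algorithm repeats two phases.

(i) Competition: the winner $i^{t+1}$ is the index of the cell of $X^t$ containing $\omega^{t+1}$. It is a unit nearest to $\omega^{t+1}$.

(ii) Cooperation: $X_j^{t+1}=X_j^t+\varepsilon_{t+1}\,\sigma(i^{t+1}-j)\,(\omega^{t+1}-X_j^t)$ for every $j$.

With $\tau_t=\varepsilon_1+\dots+\varepsilon_t$, we use the Kushner–Clark condition:

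$(E)$ $\tau_t\to\infty$ and, for each Borel $\varphi$ of at most linear growth, *a.s.*
$$\Delta_t(\varphi):=\sup_{u>t,\ \tau_u-\tau_t\le2}\Big|\sum_{l=t+1}^u\varepsilon_l\big(\varphi(\omega^l)-\mu(\varphi)\big)\Big|\longrightarrow0 .$$

For i.i.d. stimuli with $\tau_t\to\infty$, $(E)$ holds in either of the following cases [2, Propositions 4.2 and 4.4]:

- $\mathbb E|\omega^1|^q<\infty$ and $\sum\varepsilon_t^{1+q/2}<\infty$ for some $q\ge2$;
- $I$ is bounded and $\sum e^{-c/\varepsilon_t}<\infty$ for all $c>0$.

By Birkhoff's theorem and summation by parts, it also holds for stationary ergodic stimuli with $\varepsilon_t=\alpha/(t+\beta)$, $\beta\ge\alpha>0$.

## 2 Previous results

- *Convergence to a unique point.* The reference statement is Theorem 4 of [5]; see also [16] and the survey [8, Theorem 2]. It assumes i.i.d. stimuli in $[0,1]$ and $\sigma(k+1)<\sigma(k)$ for some $k\le(n-1)/2$. The density must be strictly log-concave, or log-concave with $f(0_+)+f(1_-)>0$. The proof combines the cooperativity of the mean O.D.E., noticed by Sadeghi [16], with an index count.

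- *Cooperative algorithms.* General results [3], [4] locate the limit set among the equilibria, under conditions on the smoothness, the steps or the noise. They do not address uniqueness.

- *No neighbors.* When $\sigma(1)=0$, equilibria are stationary quantizers. Uniqueness is classical for log-concave laws [14], [17], and certain power and Pareto laws are treated in [12]. With neighbors, the algorithm no longer derives from a potential [10]. We know of no earlier uniqueness theorem for it outside the log-concave class.

- *Large networks.* Formal expansions [9], [15] predict that the weights have a density proportional to a power of $f$. This guides our choice of a test function in §4.6, but no result of these papers is used.

## 3 *A.s.* convergence toward a unique equilibrium point, beyond log-concavity.

The argument has three parts:

– we prove that the mean O.D.E. has only one equilibrium, which is the main work;

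– we trap the algorithm between the smallest and the largest equilibrium;

– we combine the two facts.

The O.D.E. is $\dot x=H(x)$, where
$$H_i(x)=\sum_sp_s\int_{b_{i-s-1}}^{b_{i+s}}(\omega-x_i)\,\mu(d\omega).\tag1$$
An *equilibrium* is a zero of $H$ in $F$. We consider two conditions on $\mu$.

$(\mathcal L^*)$ $\mu$ is the law of $\Psi(\xi)$, where $\xi$ has a log-concave density and $\Psi\in C^1(\mathbb R)$ has a positive log-concave derivative.

$(\mathcal S)$ $f$ is positive and $C^2$ on $I$, and each end $e$ of $I$ is of one of two types:

- *regular*: $e$ is finite and $f$ extends to a positive $C^2$ function at $e$;
- *thin*: $\log f$ is concave near $e$, and $f\to0$ at $e$.

Taking $\Psi(u)=u$ in $(\mathcal L^*)$ gives every log-concave law. Taking $\Psi=\exp$ gives the log-normal laws, the gamma and Weibull laws of any shape, and the Pareto laws with a finite mean. The logistic function gives all beta laws, including the U-shaped ones. Condition $(\mathcal S)$ holds for every positive $C^2$ density on $[0,1]$ and every finite Gaussian mixture.

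We also consider wide and narrow neighborhoods.

$(W_A)$ $\sigma(n-1)\ge1/A$; $\ p_s\le A/n$ for $s\le n-2$; and $p_s\ge1/(An)$ for $\frac n2-1\le s\le n-2$.

$(N_{r,\theta})$ $\sigma(r)=0$ and $\sigma(\lfloor r/2\rfloor)\ge\theta$, where $r\ge1$ is an integer and $\theta>0$.

For any $\gamma>0$, the Gaussian $\exp(-k^2/\gamma^2n^2)$ satisfies $(W_A)$ with some $A=A(\gamma)$, for $n\ge4$. Step and triangular neighborhoods of any radius satisfy $(N_{r,1/2})$. Any fixed $\sigma$ with finite support satisfies some $(N_{r,\theta})$.

**Proposition 1** *There is exactly one equilibrium in each of the following cases.*

*(i) $\mu$ satisfies $(\mathcal L^*)$, and $n$ and $\sigma$ are arbitrary.*

*(ii) $f$ is continuous on $I$ (it may vanish), $\sigma$ satisfies $(W_A)$, and $n\ge n_0(f,A)$.*

*(iii) $\mu$ satisfies $(\mathcal S)$, $\sigma$ satisfies $(N_{r,\theta})$, and $r\le c(f,\theta)\,n$, where $c(f,\theta)>0$.*

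Inequalities between vectors, and upper and lower limits, are understood coordinatewise.

**Theorem 2** *There are a smallest equilibrium $x^{\min}$ and a largest one $x^{\max}$, and both lie in $I^n$. Under $(E)$, for every $X^0\in F$, a.s.*
$$x^{\min}\le\liminf X^t\le\limsup X^t\le x^{\max}.$$

Our main result follows at once.

**Theorem 3** *Assume $(E)$ and one of the conditions (i), (ii), (iii) of Proposition 1. Then, for every $X^0\in F$, $X^t$ converges a.s. to the unique equilibrium $x^*$.*

Case (i) contains Theorem 4 of [5]. Case (iii) applies, for instance, to the classical two-neighbor algorithm on any Gaussian mixture, as soon as $n$ is large. Its smoothness assumption is sharp on the Hölder scale.

**Proposition 4** *Fix $\sigma$ with finite support. There is a positive density on $[0,1]$, of class $C^{1,\alpha}$ for every $\alpha<1$, which has several equilibria for infinitely many $n$.*

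By case (ii), a wide neighborhood restores uniqueness for that same density when $n$ is large.

## 4 Proofs

Besides the cooperativity and the index count of [5], [16], we borrow the squeezing argument of Tsitsiklis [18] for monotone maps. We also use the sliding, barrier and blow-up techniques that are standard for elliptic equations. The letters $c,C$ denote positive constants that may change from line to line.

### 4.1 Proof of Theorem 2

By translation we may assume $0\in I$. For ordered $z\in\mathbb R^n$, let $G_i^s(z,\omega)$ equal $\omega$ if $b_{i-s-1}<\omega\le b_{i+s}$, and $z_i$ otherwise. Put $G=\sum_sp_sG^s$. Then
$$X^{t+1}=(1-\varepsilon_{t+1})X^t+\varepsilon_{t+1}G(X^t,\omega^{t+1}),\qquad\Gamma(z):=\int G(z,\omega)\,\mu(d\omega)=z+H(z).$$

If $\omega\in\mathcal C_k$, then $G^s$ replaces $z_{k-s},\dots,z_{k+s}$ by $\omega$, and the result is still ordered. Moreover $G^s$ is non-decreasing in $z$. Indeed, let $z\le z'$. If $\omega$ lies in the interval attached to $z$ only, then $\omega\le b'_{i-s-1}\le z_i'$. If it lies in the one attached to $z'$ only, then $\omega>b_{i+s}\ge z_i$. Thus $\Gamma$ is continuous, preserves the order, and maps $F$ into $F$.

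Next, if $i=1$ or $z_{i-1}\le y$, then
$$G_i(z,\omega)_+\le\big(1-\sigma(1)\mathbf 1_{\omega>y}\big)(z_i)_++\omega_+ .\tag2$$
This is clear when $\omega\le y$. When $\omega>y$, either the winner is $i-1$ or $i$, and unit $i$ receives a weight at least $\sigma(1)$, or the winner exceeds $i$, and then $z_i\le G_i\le\omega$.

*Extreme equilibria.* If $e_+<\infty$, put $\overline z=(e_+,\dots,e_+)$. Otherwise put $\overline z_0=0$ and
$$\overline z_i=\overline z_{i-1}+\frac{\mu(\omega_+)}{\sigma(1)\,\mu((\overline z_{i-1},\infty))}.$$
Integrating (2) shows that $\Gamma(\overline z)\le\overline z$. By induction on $i$, it also shows that every $z\in F$ with $H(z)\ge0$ satisfies $z\le\overline z$. Define $\underline z\le0$ symmetrically.

The iterates $\Gamma^k(\overline z)$ decrease and stay above $\underline z$, so they converge to an equilibrium $x^{\max}$. If $H(z)\ge0$, then $z\le\Gamma^k(z)\le\Gamma^k(\overline z)$. Hence, for $z\in F$,
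$$H(z)\ge0\ \Rightarrow\ z\le x^{\max},\qquad\text{and likewise}\qquad H(z)\le0\ \Rightarrow\ z\ge x^{\min}.\tag3$$
If $i$ is the first index with $x_i=e_+$, then $b_{i-1}<e_+$ and $H_i(x)<0$. The same argument applies at $e_-$, so equilibria lie in $I^n$.

*Boundedness.* We work on the event where $(E)$ holds for the countably many functions used below. Cut time into periods over which $\tau$ increases by an amount in $[1,2]$.

Suppose $e_+=\infty$, and that $i=1$ or $\sup_tX_{i-1}^t\le y$, with $y\in\mathbb N$. By (2), $Z^t=(X_i^t)_+$ satisfies
$$Z^{t+1}\le\big(1-\varepsilon_{t+1}\sigma(1)\mathbf 1_{\omega^{t+1}>y}\big)Z^t+\varepsilon_{t+1}(\omega^{t+1})_+ .$$
Over each late period, the product of the factors is at most $\exp(-\sigma(1)\mu((y,\infty))/2)<1$, and the added terms total at most $2\mu(\omega_+)+1$. So $Z^t$ is bounded. By induction and symmetry, $X^t$ is bounded.

*Squeezing.* Any solution of $Y^{t+1}=(1-\varepsilon_{t+1})Y^t+\varepsilon_{t+1}\varphi(\omega^{t+1})$ tends to $\mu(\varphi)$. Indeed, summation by parts gives, for $\tau_u-\tau_t\le2$,
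$$|Y^u-\mu(\varphi)|\le e^{-(\tau_u-\tau_t)}|Y^t-\mu(\varphi)|+2\Delta_t(\varphi).$$
Let $\overline X=\limsup X^t\in F$, and let $z$ be an ordered rational vector strictly above $\overline X$. Eventually $G(X^t,\cdot)\le G(z,\cdot)$. Taking $\varphi=G_i(z,\cdot)$ yields $\overline X\le\Gamma(z)$. Letting $z\to\overline X$ gives $H(\overline X)\ge0$, so $\overline X\le x^{\max}$ by (3). The lower bound is symmetric. ∎

### 4.2 Proof of Proposition 1(i)

Let $q$ be the density of $\xi$. It is positive and continuous on $U=\Psi^{-1}(I)$. Suppose that $x=x^{\min}$ and $y=x^{\max}$ differ. Put $u_j=\Psi^{-1}(x_j)$ and
$$\delta=\max_j\big(\Psi^{-1}(y_j)-u_j\big)>0,$$
and let $\mathcal M$ be the set of maximizing indices.

The map $\Phi(\Psi(u)):=\Psi(u+\delta)$ is increasing. It is concave, because $\Psi'(u+\delta)/\Psi'(u)$ is non-increasing. Set $\beta_k=\Psi^{-1}(b_k(x))$ for $1\le k<n$, with $\beta_k=-\infty$ for $k\le0$ and $\beta_k=+\infty$ for $k\ge n$. For $1\le k<n$,
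$$b_k(y)\le\tfrac12\big(\Phi(x_k)+\Phi(x_{k+1})\big)\le\Psi(\beta_k+\delta),\tag4$$
and equality throughout forces $k,k+1\in\mathcal M$.

Let $i\in\mathcal M$ and $\lambda_i=q(u_i+\delta)/q(u_i)\in(0,\infty)$. By log-concavity, $q(u+\delta)-\lambda_iq(u)$ is $\le0$ for $u>u_i$ and $\ge0$ for $u<u_i$. Therefore
$$\begin{aligned}0=H_i(y)&\le\sum_sp_s\int_{\beta_{i-s-1}}^{\beta_{i+s}}\big(\Psi(u+\delta)-y_i\big)\,q(u+\delta)\,du\\&\le\lambda_i\sum_sp_s\int_{\beta_{i-s-1}}^{\beta_{i+s}}\big(\Phi(\Psi(u))-\Phi(x_i)\big)\,q(u)\,du\\&\le\lambda_i\,\Phi'(x_i)\,H_i(x)=0 .\end{aligned}$$
The first inequality comes from (4): raising the limits in (1) removes negative terms and adds positive ones. The third is the concavity of $\Phi$. All three are thus equalities.

Fix $s$ with $p_s>0$. Since $f>0$ on $I$, the first equality forces equality in (4) for $k=i+s$ and $k=i-s-1$, whenever $1\le k<n$. Hence $\mathcal M$ contains every $j\in[1,n]$ congruent to $i$ modulo $s+1$.

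The second equality, applied at these $j$, gives $q(\cdot+\delta)=\lambda_jq$ a.e. on $[\beta_{j-s-1},\beta_{j+s}]$. These intervals cover $\mathbb R$. For consecutive such indices $j$ and $j+s+1$, the ratio $q(\cdot+\delta)/q$ is continuous on $[u_j,u_{j+s+1}]\subset U\cap(U-\delta)$. It equals $\lambda_j$ up to $\beta_{j+s}$ and $\lambda_{j+s+1}$ from there on, so these two constants agree.

Thus $q(\cdot+\delta)=\lambda q$ a.e. on $\mathbb R$. Integrating gives $\lambda=1$, so $q$ is periodic, which is absurd. ∎

### 4.3 Linearization

From now on $f$ is continuous on $I$, and $x$ is an equilibrium. Let $\nu_i$ be the measure equal to $\sigma(i-k)\mu$ on $\mathcal C_k$, and let $m_i\le1$ be its mass. Thus $\int(\omega-x_i)\,d\nu_i=0$. Put $\pi_{jl}=|\sigma(j+1-l)-\sigma(j-l)|$, which is $p_{l-j-1}$ for $l>j$ and $p_{j-l}$ for $l\le j$.

Differentiating (1), the Jacobian $J$ of $H$ at $x$ is
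$$(Jv)_i=\sum_{k=1}^{n-1}Q_{ik}\,\frac{v_k+v_{k+1}}2-m_iv_i,\qquad Q_{ik}=\pi_{i,k+1}\,|b_k-x_i|\,f(b_k).\tag5$$
The equation $H_{j+1}(x)-H_j(x)=0$ can be written
$$d_j\,\frac{m_j+m_{j+1}}2=\sum_{l=1}^n\pi_{jl}\int_{\mathcal C_l}|\omega-b_j|\,d\mu .\tag6$$

Call $x$ *stable* if $Jv<0$ for some $v>0$, both inequalities being strict in every coordinate. If $J$ is irreducible, the Perron–Frobenius theorem shows that $v>0$, $Jv\le0$, $Jv\ne0$ is enough.

**Lemma 5** *If all equilibria are stable, there is only one.*

*Proof.* The map $\Gamma$ sends the compact convex set $P=\{z\in F:x^{\min}\le z\le x^{\max}\}$ into itself. We use the fixed point index relative to $P$ [1, §11]; its total is $1$. At an equilibrium, $\mathrm{Id}+J$ has non-negative entries and $(\mathrm{Id}+J)v<v$. So $\Gamma$ is a local contraction for the norm $\max_i|z_i|/v_i$. Each fixed point is therefore isolated and has index $1$. ∎

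**Lemma 6** *Suppose $f>0$ on $I$, and $p_s>0$ for some $s$ with $n\ge2s+2$. Then all gaps are positive and $J$ is irreducible.*

*Proof.* The cells $\mathcal C_1,\mathcal C_n$ have positive mass, and any other cell $\mathcal C_l$ is null only if $d_{l-1}=d_l=0$. By (6), $d_j=0$ makes $\mathcal C_{j+s+1}$ and $\mathcal C_{j-s}$ null when they exist, and at least one of them exists. Applying this again at $j+s+1$ or at $j-s$ shows that $\mathcal C_{j+1}$ is null. By induction $\mathcal C_n$ is null, a contradiction.

Hence $Q_{i,i+s}$ and $Q_{i,i-s-1}$ are positive whenever they are defined. In the graph of $J$, one goes from $i$ to $i+1$ through $i+s+1$ if $i+s<n$, and through $i-s$ otherwise. One goes from $i$ to $i-1$ symmetrically. ∎

### 4.4 Proof of Proposition 1(ii)

The idea is that shifting the indices almost preserves the equations, except for the two end cells. All estimates below are uniform in $x$ and in $\sigma$ satisfying $(W_A)$.

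Since $\mu/A\le\nu_i\le\mu$, the numbers $\int(\omega-x_i)_+d\mu$ and $\int(x_i-\omega)_+d\mu$ are within a factor $A$ of each other. So all the $x_i$ lie in a compact interval $K\subset I$ that depends only on $(f,A)$, and both numbers are at least $c$.

From (6) and $m_j\ge1/A$ we get $d_j\le C/n$. Let $E_j$ be the sum of the terms $l=1$ and $l=n$ in (6). One of $j-1$ and $n-j-1$ is at least $\frac n2-1$, so $E_j\ge c/n$. In particular $d_j>0$.

Take $v_j=d_j$ for $j<n$, and $v_n=L/n$ with $L$ a constant to be chosen. For $k\le n-2$ we have $\frac12(v_k+v_{k+1})=|\mathcal C_{k+1}|$. Since $f$ is uniformly continuous on $K$ and $\pi_{il}\le A/n$, we get for $i<n$
$$\sum_kQ_{ik}\frac{v_k+v_{k+1}}2=\sum_{l=2}^{n-1}\pi_{il}\int_{\mathcal C_l}|\omega-b_i|\,d\mu+o(1/n).$$
Also $|m_{i+1}-m_i|\le A/n$. Comparing with (6),
$$(Jv)_i=-E_i+o(1/n)\qquad(i<n).$$
Finally,
$$(Jv)_n\le\frac Cn+\frac{CL}{n^2}-\frac L{An},$$
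with $C$ independent of $L$. Fix $L>AC$. For large $n$ we have $Jv<0$, and Lemma 5 applies. ∎

### 4.5 The shape of equilibria for narrow neighborhoods

Assume $(\mathcal S)$ and $(N_{r,\theta})$. Write $g=\log f$, $r'=\lfloor r/2\rfloor$ and $D_j=x_{j+r}-x_j$. Given $z\in I$, put $\hat x_k=\max(x_k,z)$ for $k\ge1$, and $\hat x_k=z$ for $k\le0$. By $(\mathcal S)$, $g'$ is bounded above on $[z,e_+)$.

**Lemma 7** *Suppose $g'\le\ell$ on $[z,e_+)$, and let $0\le j\le n-r$. Let $(Y_k)_{k\ge j-r}$ be strictly increasing, with $Y_{j+r}-Y_{j-r}<\hat x_{j+r}-\hat x_j$. Assume that for all $i>j$ and $0\le s<r$,*
$$\int_{-L}^Rwe^{\ell w}\,dw<0,\quad\text{where}\quad R=\frac{Y_{i+s}+Y_{i+s+1}}2-Y_i,\quad L=Y_i-\frac{Y_{i-s}+Y_{i-s-1}}2.\tag7$$
*Then, for $j+r\le j'\le n$, every maximum point $i$ of $\hat x-Y$ on $[j-r,j']$ satisfies $i>j'-r$.*

*Proof.* For $k\le j$ we have $\hat x_k-Y_k<\hat x_{j+r}-Y_{j+r}$, so $i>j$. Also $\hat x_i>\hat x_{i-1}$, so $\hat x_i=x_i$. Suppose $i\le j'-r$. Then $Y+x_i-Y_i$ lies above $\hat x$ on $[i-r,i+r]$ and touches it at $i$. Raising the limits in (1) accordingly can only increase $H_i$. Since $wf(x_i+w)\le f(x_i)\,we^{\ell w}$ for $w\ge z-x_i$, (7) gives $H_i(x)<0$, a contradiction. ∎

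**A concave barrier.** Fix a finite $Z>z$, and suppose $\hat x_{j+r}-\hat x_j\ge\eta$ with $0<\eta\le1$. We claim that, with $C=C(f,z,Z)$,
$$j+r\le j'\le n,\quad x_{j'}\le Z\quad\Longrightarrow\quad j'-j\le Cr/\eta\quad\text{and}\quad\hat x_{j'}-\hat x_{j'-2r}\ge\eta/C.\tag8$$
Take $\ell\ge0$, $\Lambda=4\ell+1$, $B=3+2/\eta$ and $Y_k=\Lambda^{-1}\log(k-j+Br)$. Then $Y_{j+r}-Y_{j-r}<\eta$. With $u=(s+\frac12)/(i-j+Br)\le1$, we have $\Lambda R\le u$ and $\Lambda L\ge u+u^2/2$. The integral in (7) is therefore at most
$$\frac{u^2}{2\Lambda^2}\Big(e^{\ell u/\Lambda}-(1+u/2)^2e^{-2\ell u/\Lambda}\Big),$$
which is negative because $(1+u/2)^2\ge e^{3u/4}$.

At the point $i$ given by Lemma 7, $Y_i-Y_{j+r}\le\hat x_i-\hat x_{j+r}\le Z-z$. Hence $i-j+Br\le Cr/\eta$. Consequently $\hat x_i-\hat x_{i-r}\ge Y_i-Y_{i-r}\ge\eta/C$. As $j'-r<i\le j'$, (8) follows.

For the rest of §4.5 and in §4.6, we consider a sequence of triples $(n,\sigma,x)$ with $f$ and $\theta$ fixed and $r/n\to0$. Lemma 6 eventually applies to them.

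**Lemma 8** *For each fixed $k$, every fixed non-degenerate subinterval of $I$ eventually contains at least $kr$ weights.*

*Proof.* By subdivision it suffices to treat $k=1$. Suppose $[z,z+\eta]\subset I$ contains fewer than $r$ weights. We show that at most $Cr$ weights lie in $[z,e_+)$. By symmetry this gives $n\le Cr$, which is eventually false.

Apply (8) with $j$ the number of weights below $z$. It shows that $[z,Z]$ contains at most $Cr$ weights, for each finite $Z$. This settles the case $e_+<\infty$.

If $e_+=\infty$, choose $z_0\ge z$ and $\kappa>0$ with $g'\le-\kappa$ on $[z_0,\infty)$, and now define $\hat x$ with $z_0$. The interval $[z_0,z_0+1]$ contains at most $C_0r$ weights, for some integer $C_0$. So either fewer than $(C_0+1)r$ weights lie in $[z_0,\infty)$, and we are done, or some $j$ with at most $C_0r$ weights of $[z_0,\infty)$ up to it satisfies $\hat x_{j+r}-\hat x_j\ge1/(C_0+1)$.

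In the second case we use the convex barrier
$$Y_k=\delta(k-j+r)+\gamma(k-j+r)^2,\qquad\delta=\delta_0/r,\quad\gamma=\kappa\delta^2/100.$$
Here $\delta_0$ is a constant small enough that $Y_{j+r}-Y_{j-r}<1/(C_0+1)$. Direct computation gives
$$L\ge\tfrac12(s+\tfrac12)\delta,\qquad L\le R\le3L,\qquad R-L\le4\gamma(s+\tfrac12)^2\le16\gamma L^2/\delta^2 .$$
For $\ell=-\kappa$, the integral in (7) is at most $(R-L)R-\frac23\kappa L^3<0$. Lemma 7 with $j'=n$ provides $i>n-r$ such that
$$\hat x_i-\hat x_{i-r}\ge Y_i-Y_{i-r}\ge c\,(i-j)/r.\tag9$$

On the other hand, let $x_l\ge z_0$ and $w=x_l-\max(b_{l-r'-1},z_0)$. The equation $H_l(x)=0$ gives
$$\tfrac12\theta f(x_l)\,w^2\le\int_{x_l}^\infty(\omega-x_l)\,d\mu\le f(x_l)/\kappa^2 .$$
So $\hat x_l-\hat x_{l-r'-1}\le2w\le C$. Since $2(r'+1)\ge r$, the left side of (9) is bounded. Hence $n-j\le Cr$. ∎

Let $K\subset I$ be a compact interval, which we may enlarge at will. By Lemma 8, $x_{i\pm kr}-x_i\to0$ for each fixed $k$, uniformly over $x_i\in K$. In particular $f$ is asymptotically constant between these weights.

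The equation $H_i(x)=0$ then gives $\theta(b_{i+r'}-x_i)^2\le2D_{i-r}^2$, whence $x_{i+r'+1}-x_i\le CD_{i-r}$. Using this at $i$ and at $i+r'+1$ yields $D_i\le CD_{i-r}$, and symmetrically $D_{i-r}\le CD_i$. So $D_j\le CD_i$ for $|i-j|\le r$. Together with (8) and its mirror image, this shows that all the $D_i$ with $x_i\in K$ are comparable. Denoting one of them by $\overline D$,
$$\overline D/C\le D_i\le C\overline D\qquad(x_i\in K).\tag{10}$$

Define
$$M_i=\int(\omega-x_i)^2\,d\nu_i,\qquad N_i=\sum_kQ_{ik}\,d_k^2 .$$
After extracting a subsequence, we may assume that either $r\to\infty$, or $r$ is constant and $\sigma$ converges.

**Lemma 9** *There is a constant $a\ge3/2$ such that $\frac32+\frac{N_i}{8M_i}\to a$, uniformly over $x_i\in K$, for every compact $K\subset I$. If $r$ is constant, then also $d_{i+1}/d_i\to1$ uniformly over $x_i\in K$.*

*Proof. First case: $r$ is constant.* Take any indices $i$ with $x_i\in K$. By (10), the sequences $k\mapsto(x_{i+k}-x_i)/\overline D$ have subsequential limits. Any limit $(y_k)_{k\in\mathbb Z}$ is non-decreasing, satisfies $1/C\le y_{k+r}-y_k\le C$, and solves
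$$\sum_sp_s\big[(b_{k+s}-y_k)^2-(y_k-b_{k-s-1})^2\big]=0\qquad(k\in\mathbb Z).$$
Here the $p_s$ are the limiting ones, and the $b_k$ are the midpoints of $y$. We show that $y$ is an arithmetic progression.

Fix $s$ with $p_s>0$. If two non-decreasing solutions are ordered on $[k-r,k+r]$ and agree at $k$, the equation forces them to agree at $k\pm s$ and $k\pm(s+1)$. So two solutions that are ordered on $\mathbb Z$ and touch are identical.

Let $d^*$ and $d_*$ be the supremum and infimum of the gaps of $y$. Some limit $y'$ of recentered shifts of $y$ has all its gaps at most $d^*$, and one equal to $d^*$. Comparing the solutions $y'_{k+1}-d^*$ and $y'_k$ shows that all its gaps equal $d^*$. Thus $y$ has runs of $r$ consecutive gaps arbitrarily close to $d^*$, and likewise to $d_*$.

Suppose $d_*<d<d^*$, and take a run of $r$ gaps above $d$ and a run of $r$ gaps below $d$. If the first is on the left, let $k$ be the first maximum point of $y_k-dk$ on the smallest interval of indices containing both runs. It is at distance at least $r$ from both ends. Comparison with the progression of step $d$ through $y_k$, which is a solution, makes $k-s-1$ a maximum point too. This is a contradiction. If the first run is on the right, use the minimum instead.

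So $y$ is arithmetic, with a positive step. The assertions follow, with
$$a=\frac32+\frac32\,\frac{\sum_sp_s(2s+1)}{\sum_sp_s(2s+1)^3}.$$

*Second case: $r\to\infty$.* We have $\nu_i\ge\theta\mu$ on $[b_{i-r'-1},b_{i+r'}]$, an interval of length at least $\frac12D_{i-r'-1}$. So $M_i\ge c\overline D^3$. It therefore suffices to prove that $d_j=o(\overline D)$ uniformly on compact sets, and then $a=3/2$.

Let $\chi:I\to[0,1]$ be continuous with compact support, and equal to $1$ on $K$. Let $i$ maximize $\chi(x_j)d_j$, and suppose that this maximum is at least $\eta\overline D$ along a subsequence. By (10), $\chi(x_i)\ge c$. Hence $d_j\le d_i+o(\overline D)$, uniformly for $|j-i|=O(r)$. Call such an index $j=j(n)$ *full* if $d_j=d_i+o(\overline D)$.

Let $\rho_s^+$ and $\rho_s^-$ be the distances from $b_j$ to the centers of $\mathcal C_{j+s+1}$ and $\mathcal C_{j-s}$. As $f$ is asymptotically constant, (6) becomes
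$$\sum_sp_s\Big[\rho_s^+\big(|\mathcal C_{j+s+1}|-d_j\big)+\rho_s^-\big(|\mathcal C_{j-s}|-d_j\big)\Big]=o(\overline D^2).$$
If $j$ is full, each difference in parentheses is at most $o(\overline D)$. Moreover $\rho_s^\pm\le C\overline D$ and $\rho_s^+\ge d_j/4\ge c\overline D$. Therefore
$$\sum_sp_s\big(d_i-|\mathcal C_{j+s+1}|\big)_+=o(\overline D).$$

Suppose that $j,\dots,j+k-1$ are full. Adding these $k$ relations, we find one $s$ for which $\mathcal C_{j+s+1},\dots,\mathcal C_{j+s+k}$ all have length $d_i+o(\overline D)$. Since $|\mathcal C_l|=\frac12(d_{l-1}+d_l)$, the $k+1$ indices $j+s,\dots,j+s+k$ are full.

Starting from $i$, we obtain $k$ consecutive full indices for every fixed $k$. As $r\to\infty$, (10) gives $k\eta\le C$ for every $k$, which is absurd. ∎

### 4.6 Proof of Proposition 1(iii)

If the statement failed, Lemma 5 would give a sequence as in §4.5 in which no $x$ is stable. We show that $x$ is eventually stable.

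The *window* of $i$ is $[x_{i-r},x_{i+r}]$, where a missing weight is replaced by the corresponding end of $I$. For a $C^1$ function $V$, put $W=V'+Vg'$ and
$$\begin{aligned}\mathcal A_iV={}&\int\big[V(\omega)-V(x_i)-V'(x_i)(\omega-x_i)\big]\,d\nu_i+\int(\omega-x_i)\big[W(\omega)-W(x_i)\big]\,d\nu_i\\&+\sum_kQ_{ik}\Big[\frac{V(x_k)+V(x_{k+1})}2-V(b_k)\Big].\end{aligned}$$
Integrate the identity $((\omega-x_i)fV)'=[V+(\omega-x_i)W]f$ over each interval in (1), and use $\int(\omega-x_i)\,d\nu_i=0$. With (5), this gives for $v_j=V(x_j)$
$$(Jv)_i=\mathcal A_iV-\mathcal B_i.\tag{11}$$
Here $\mathcal B_i$ is a non-negative combination of the limits of $|\omega-x_i|fV$ at those ends of $I$ that the window reaches. We only use (11) with $V$ constant when the window reaches a thin end. The integrals then converge, and the limit at that end is $0$.

Two facts follow.

(a) If $V$ is concave and $W$ is non-increasing on the window, then $\mathcal A_iV\le0$. If $V$ is convex and $W$ is non-decreasing there, then $\mathcal A_iV\ge0$.

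(b) If $V\in C^2(I)$, Taylor's formula and Lemmas 8 and 9 give, uniformly for $x_i$ in compact subsets of $I$,
$$\frac{\mathcal A_iV}{M_i}=\Big(\frac12+\frac{N_i}{8M_i}\Big)V''(x_i)+W'(x_i)+o(1)=\big(aV'+Vg'\big)'(x_i)+o(1).$$

*The test function in the interior.* Let $\Theta(\omega)=\int_{e_-}^\omega f^{1/a}$, which is finite by $(\mathcal S)$, and set
$$V_0=f^{-1/a}\sqrt{1+\Theta}.$$
Then $aV_0'+V_0g'=a/(2\sqrt{1+\Theta})$ has a negative derivative, *whatever the shape of $f$*. By (b), eventually $\mathcal A_iV_0<0$ for all $x_i$ in any given compact subset of $I$.

*Regular ends.* At a regular end $e$, put $\zeta_e(\omega)=-\Lambda(\eta-|\omega-e|)_+^2$. Take $\Lambda$ larger than $|V_0''|+|W_0'|$ near $e$, and then $\eta$ small. Within distance $\eta$ of $e$ we have $\zeta_e''=-2\Lambda$ and $(\zeta_e'+\zeta_eg')'\le-\Lambda$.

Let $V_1=V_0+\sum_e\zeta_e$, which is positive for small $\eta$. By (a), $\mathcal A_i\zeta_e\le0$ for every $i$. Also $\mathcal A_iV_1\le0$ if the window lies within distance $\eta$ of a regular end.

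*Thin ends.* At a thin end $e$, $V_1\to\infty$. Choose a neighborhood $O_e$ of $e$ on which $g$ is concave, and a strictly smaller one $O_e'$. Let $T$ be a constant larger than the supremum of $V_1$ outside the sets $O_e'$. Define
$$v_j=\min\big(V_1(x_j),T\big)>0.$$

The off-diagonal entries of $J$ are non-negative. So $(Jv)_i$ can only increase if $v$ is replaced by a larger vector with the same $i$-th entry. By (11) and Lemma 8, each $i$ eventually falls into one of three cases.

- $V_1(x_i)\ge T$. The window lies in some $O_e$, and $(Jv)_i\le\mathcal A_iT\le0$ by (a).
- $x_i$ is within $\eta/2$ of a regular end. The window lies within $\eta$ of that end, and $(Jv)_i\le\mathcal A_iV_1\le0$.
- Otherwise $x_i$ lies in a fixed compact subset of $I$, and $(Jv)_i\le\mathcal A_iV_1\le\mathcal A_iV_0<0$.

The last case does occur, by Lemma 8, and $J$ is irreducible by Lemma 6. Hence $x$ is stable. ∎

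### 4.7 Proof of Proposition 4

Let $f$ be a positive $C^\infty$ density on $[0,1]$, and let $x$ be an equilibrium with $n$ units. We first perturb $f$ so as to make $x$ unstable.

Choose an even $C^\infty$ function $\chi$ supported in $(-1,1)$, with $\chi(0)=1$ and $\int_0^1\chi=\int_0^1u\chi(u)\,du=0$. Set
$$\tilde f(\omega)=f(\omega)+\Lambda\sum_{k:\ b_k\in[1/8,7/8]}d_k^2\,\chi\Big(\frac{2(\omega-b_k)}{d_k}\Big).$$
The bumps have disjoint supports, and they change neither the mass nor the first moment of any cell. So $x$ is an equilibrium for $\tilde f$, with the same $m_i$.

For fixed $\Lambda$, the perturbation has a bounded second derivative and, by Lemma 8, tends to $0$ in $C^1$ as $n\to\infty$. It therefore tends to $0$ in $C^{1,\alpha}$ for each $\alpha<1$. In particular $\tilde f$ is a positive density for large $n$. In the new Jacobian $\tilde J$, the entries $Q_{ik}$ concerned are increased by $\Lambda\pi_{i,k+1}|b_k-x_i|d_k^2$.

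Take $V(\omega)=\big((\omega-\frac14)(\frac34-\omega)\big)_+^3$ and $v_j=V(x_j)$, so that $\mathcal B_i=0$. Outside some compact interval $K\subset(\frac14,\frac34)$, we have $V''\ge0$ and $W'\ge0$.

If the window of $i$ misses $K$, then $(\tilde Jv)_i\ge(Jv)_i\ge0$ by (a). If it meets $K$, then (11) and Lemma 9 give, for large $n$,
$$(\tilde Jv)_i\ge(c\Lambda-C)\,d_i^3,$$
with $c$ and $C$ independent of $n$ and $\Lambda$. Fix $\Lambda>C/c$. Then $\tilde Jv\ge0$ and $\tilde Jv\neq0$.

Since $\tilde J$ is irreducible, pairing with its positive left Perron vector shows that its Perron eigenvalue is positive. Let $u>0$ be the right Perron vector. For small $\delta>0$, the vectors $x\pm\delta u$ belong to $F$, and the mean field $\tilde H$ of $\tilde f$ satisfies
$$\tilde H(x-\delta u)<0<\tilde H(x+\delta u).$$
By (3), $x^{\min}\le x-\delta u<x+\delta u\le x^{\max}$. These strict inequalities on $\tilde H$ persist under uniformly small changes of the density.

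Now start from $f_0=1$. Obtain $f_k$ from $f_{k-1}$ by this construction, with a number of units $n_k>n_{k-1}$ so large that $f_k-f_{k-1}$ is as small as we wish in $C^{1,\,1-1/(k+1)}$. If these norms decrease fast enough, $f_k$ converges in every $C^{1,\alpha}$ to a positive density for which all the strict inequalities remain true. This density has several equilibria for each $n_k$. ∎

## 5 Conclusion.

Log-concavity is not what makes the limit of the ordered algorithm unique. For arbitrary networks it can be weakened to $(\mathcal L^*)$. For large networks it can be traded for regularity: continuity under $(W_A)$, and the $C^2$ condition $(\mathcal S)$ under $(N_{r,\theta})$ with $r/n$ small.

Our proof gives no explicit value for $c(f,\theta)$. Outside $(\mathcal L^*)$, it does not cover neighborhoods of infinite range and width $o(n)$. The least regularity needed when $1\ll r\ll n$ also remains to be found. The self-organization phase is not addressed here.

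## References

[1] H. Amann, Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces, *SIAM Review*, **18**, 1976, pp. 620–709.

[2] M. Benaïm, Dynamics of stochastic approximation algorithms, *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, 1999, pp. 1–68.

[3] M. Benaïm, Convergence with probability one of stochastic approximation algorithms whose average is cooperative, *Nonlinearity*, **13**, 2000, pp. 601–616.

[4] M. Benaïm, M. Faure, Stochastic approximation, cooperative dynamics and supermodular games, *Ann. Appl. Probab.*, **22**, 2012, pp. 2133–2164.

[5] M. Benaïm, J.C. Fort, G. Pagès, Almost sure convergence of the one-dimensional Kohonen algorithm, *Proc. ESANN*, 1997, pp. 193–198. Full version: *Adv. Appl. Probab.*, **30**, 1998, pp. 850–869.

[6] C. Bouton, G. Pagès, Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli, *Stoch. Proc. Appl.*, **47**, 1993, pp. 249–274.

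[7] M. Cottrell, J.C. Fort, Étude d'un processus d'auto-organisation, *Ann. Inst. H. Poincaré*, **23**, 1987, pp. 1–20.

[8] M. Cottrell, J.C. Fort, G. Pagès, Theoretical aspects of the SOM algorithm, *Neurocomputing*, **21**, 1998, pp. 119–138.

[9] D.R. Dersch, P. Tavan, Asymptotic level density in topological feature maps, *IEEE Trans. Neural Networks*, **6**, 1995, pp. 230–236.

[10] E. Erwin, K. Obermayer, K. Schulten, Self-organizing maps: ordering, convergence properties and energy functions, *Biol. Cybern.*, **67**, 1992, pp. 47–55.

[11] J.C. Fort, G. Pagès, On the a.s. convergence of the Kohonen algorithm with a general neighborhood function, *Ann. Appl. Probab.*, **5**, 1995, pp. 1177–1216.

[12] J.C. Fort, G. Pagès, Asymptotics of optimal quantizers for some scalar distributions, *J. Comput. Appl. Math.*, **146**, 2002, pp. 253–275.

[13] T. Kohonen, Analysis of a simple self-organizing process, *Biol. Cybern.*, **44**, 1982, pp. 135–140.

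[14] J.C. Kieffer, Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function, *IEEE Trans. Inform. Theory*, **29**, 1983, pp. 42–47.

[15] H. Ritter, Asymptotic level density for a class of vector quantization processes, *IEEE Trans. Neural Networks*, **2**, 1991, pp. 173–175.

[16] A.A. Sadeghi, Asymptotic behavior of self-organizing maps with nonuniform stimuli distribution, *Ann. Appl. Probab.*, **8**, 1998, pp. 281–299.

[17] A.V. Trushkin, Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions, *IEEE Trans. Inform. Theory*, **28**, 1982, pp. 187–198.

[18] J.N. Tsitsiklis, Asynchronous stochastic approximation and Q-learning, *Machine Learning*, **16**, 1994, pp. 185–202.
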